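# The Price of the Causal Contrast: Minimax Falsification of Observational Studies with Unknown Propensity and Selection Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Randomized Controlled Trial (RCT)* can falsify an observational study by showing that the two disagree on the conditional average treatment effect. Hussain et al. (2023) express this as a conditional moment restriction on the causal contrast, and analyze it with all nuisance functions known. We determine the smallest detectable disagreement when they are unknown. Let the propensity and selection scores be $\alpha$-smooth, with $\alpha=0$ allowed, and let the outcome regressions be $\beta$-smooth. For $\beta\le\alpha+1$, we obtain the minimax separation rate against smooth alternatives, in both sample sizes and without logarithmic factors. The rate has three regimes. The third is slower than the familiar second-order rate of semiparametric theory, and it is absent when one tests counterfactual means. For studies of comparable size, the contrast is polynomially harder to test exactly when $\alpha<\beta/2$ and the dimension exceeds an explicit threshold. For all $\alpha$ and $\beta$, we also find the observational sample size that is necessary and sufficient to test at the rate available with known nuisance functions.

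## 1 INTRODUCTION

Observational studies are large enough to describe how treatment effects vary across patients, but their conclusions rest on assumptions that they cannot check. An RCT of the same treatment offers an outside check. If the observational study is internally and externally valid, both studies identify the same conditional average treatment effect (CATE).

Hussain et al. (2023) build a kernel test on this implication. They argue for comparing the *causal contrast* and not the counterfactual means, since the studies may differ in baseline risk without either being wrong about the effect.

Two questions remain. First, their guarantees concern a signal computed from the true propensity score, selection score and outcome regressions. Their Remark 3.4 anticipates that estimating these functions inflates the type I error, and their simulations show the inflation fading as the observational study grows. How large must that study be, and what can any test achieve when it is smaller? Second, does tolerating baseline differences cost power?

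**Contributions**: We ask for a test with (i) finite-sample validity over all nuisance functions in the model and (ii) power against the smallest possible bias. Our results are as follows.

1. We find the minimax separation rate in terms of both sample sizes (Theorem 3.1). The lower bound holds for all nuisance smoothness levels. It is attained whenever the scores are at most one derivative rougher than the outcome regressions.
2. For all nuisance smoothness levels, we identify the observational sample size at which the nuisance functions stop affecting the rate (Corollary 3.1). This includes scores that are merely measurable.
3. We give the exact condition under which the contrast is harder to test than the means (Corollary 3.2). In the least favorable distributions, a baseline difference between the studies conceals the bias from every pair of patients. The same construction rules out the usual second-order rate for estimating the transported average effect (Corollary 3.3).

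## 2 SETUP AND MOTIVATING EXAMPLES

### 2.1 Notation & Assumptions

We observe $n_0$ i.i.d. copies of $(X,A,Y)$ from the RCT ($S=0$). Independently, we observe $n_1\ge n_0\ge4$ i.i.d. copies from the observational study ($S=1$). The covariates lie in $[0,1]^d$, which represents the region covered by the trial. The treatment $A$ is binary and $|Y|\le1$. The RCT assigns treatment with a known probability $p\in(0,1)$. Write

$$e(x)=P(A=1\mid X=x,S=1),\qquad \mu_{as}(x)=E[Y\mid X=x,A=a,S=s],$$

$$\tau_s=\mu_{1s}-\mu_{0s},\qquad b=\tau_1-\tau_0 .$$

The *bias function* $b$ is the conditional moment $E[\psi\mid X]$ of Hussain et al. (2023), and their Assumptions 2.1–2.3 imply $b=0$. Conversely, every law below with $b=0$ is compatible with those assumptions: draw the potential outcomes independently of $A$ given $(X,S)$. Testing the causal assumptions is therefore the same problem as testing $b=0$.

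Fix $L\ge2$. For $0<s<\infty$, let $\mathcal H^s$ be the Hölder ball of smoothness $s$ and radius $L$. Let $\mathcal H^0$ contain all measurable functions bounded by $L$, and let $\mathcal H^\infty$ contain the constants bounded by $L$.

**Assumption 2.1** (*Reference Measure*). There is a known probability measure $\nu$ on $[0,1]^d$ such that every dyadic cube $Q$ satisfies either $\nu(Q)=0$ or $|Q|/\Gamma\le\nu(Q)\le\Gamma|Q|$. Here $\Gamma\ge2^{7d}$ is fixed.

**Assumption 2.2** (*Unknown Nuisance Functions*). In study $s$, $X$ has a density $f_s$ with respect to $\nu$. For some $\alpha\ge0$, $\beta>0$ and $\eta_0\in(0,1/4]$:

- *Overlap*: $f_0,\ f_1,\ e,\ 1-e\ \ge\eta_0$.
- *Selection and treatment*: $f_0,f_1,e\in\mathcal H^\alpha$.
- *Outcomes*: $\mu_{as}\in\mathcal H^\beta$ for all $a,s$.

When $\nu$ is Lebesgue measure, neither covariate law is known. When $\nu$ is the observational covariate law, $f_0$ is proportional to the odds of selection into the trial.

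Unmarked norms and inner products are those of $L^2(\nu)$. The constants in $\lesssim$ and $\asymp$ depend only on $d,p,L,\Gamma,\eta_0$ and the smoothness indices.

**Definition 2.1** (*Separation Rates*). Fix $\gamma$ with $\max(\beta,d/4)\le\gamma\le\infty$. Let $\rho^*_{\rm con}$ be the infimum of those $\rho$ for which, for every $\nu$, some test has both of the following properties under Assumptions 2.1–2.2:

- type I error at most $0.05$ whenever $\|b\|=0$;
- type II error at most $0.05$ whenever $b\in\mathcal H^\gamma$ and $\|b\|\ge\rho$.

Define $\rho^*_{\rm mean}$ in the same way for the differences $\mu_{a1}-\mu_{a0}$, $a\in\{0,1\}$. Under that null both differences vanish. Under that alternative both lie in $\mathcal H^\gamma$, and at least one has norm at least $\rho$.

The bias is automatically $\beta$-smooth, which explains the requirement $\gamma\ge\beta$. The condition $\gamma\ge d/4$ is the usual one in specification testing (Guerre and Lavergne, 2002). The case $\gamma=\infty$ is that of a constant bias.

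### 2.2 Motivation: Pairs for Means, Triples for Contrasts

The following heuristic count explains the rates. It is not used in the proofs.

**Example 2.1.** Let $\alpha=0$ and $\beta\le1$. To compare counterfactual means, match a trial patient to an observational patient in the same arm within distance $h$. The error is of order $h^\beta$, and there are about $n_0n_1h^d$ such pairs.

A pair does not suffice for the contrast, because its difference contains the baseline difference between the studies. Removing that difference requires one observational patient from each arm. There are only about $n_0n_1^2h^{2d}$ such triples.

Smooth scores change the geometry. For $0<\alpha<\beta$, a pair at distance $h$ leaves an average error of order $h^{\alpha+\beta}$. The third patient can be farther away, at distance $h'$, at the cost of an error of order $h^{2\alpha}h'^{\beta}$. The two errors balance at $h'=h^{1-\alpha/\beta}$. Our theorem shows that these lopsided triples determine the rate when they are scarce.

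## 3 MINIMAX FALSIFICATION TESTS

### 3.1 The Separation Rate

Put

$$r=2+\frac d{2\gamma}\in[2,4],\qquad D=\frac d{\alpha+\beta},\qquad \omega=\Big(1-\frac\alpha\beta\Big)_+,$$

and define

$$\rho_1=n_0^{-1/r},\qquad \rho_2=(n_0n_1)^{-1/(r+D)},\qquad \rho_3=(n_0n_1^2)^{-1/(r+(1+\omega)D)} .$$

The first of these is the classical testing rate, which applies when the nuisance functions are known.

**Theorem 3.1** (*Minimax Rate of Falsification*).

(a) For all $\alpha\ge0$ and $\beta>0$,
$$\rho^*_{\rm con}\gtrsim\rho_1\vee\rho_2\vee\rho_3,\qquad \rho^*_{\rm mean}\gtrsim\rho_1\vee\rho_2 .$$
This holds even for binary outcomes and a known observational covariate law.

(b) If $\beta\le\alpha+1$, then
$$\boxed{\ \rho^*_{\rm con}\asymp\rho_1\vee\rho_2\vee\rho_3,\qquad \rho^*_{\rm mean}\asymp\rho_1\vee\rho_2 .\ }$$

(c) For all $\alpha\ge0$ and $\beta>0$, both rates are $\lesssim\rho_1\vee n_1^{-1/D}$.

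Proofs not given in this section are in Appendix A.

**Corollary 3.1** (*Size of the Observational Study*). For all $\alpha\ge0$ and $\beta>0$, we have $\rho^*_{\rm con}\asymp\rho_1$ if and only if $n_1\gtrsim n_0^{D/r}$.

*Proof.* Sufficiency follows from (c). Necessity follows from (a), since $\rho_2\lesssim\rho_1$ is equivalent to $n_1\gtrsim n_0^{D/r}$. ∎

For example, a constant bias of order $n_0^{-1/2}$ is detectable exactly when $n_1\gtrsim n_0^{d/(2\alpha+2\beta)}$. This remains true at $\alpha=0$, where neither score has a uniformly consistent estimator.

**Corollary 3.2** (*Price of the Contrast*). Let $\beta\le\alpha+1$ and $n_0\asymp n_1\asymp n$. The ratio $\rho^*_{\rm con}/\rho^*_{\rm mean}$ grows polynomially in $n$ if
$$d(\beta-2\alpha)>r\beta(\alpha+\beta),\tag{1}$$
and it is bounded otherwise.

*Proof.* The rate $\rho_3$ is polynomially slower than $\rho_2$ exactly when $3(r+D)<2(r+(1+\omega)D)$, which is (1). Condition (1) implies $D>r$, so $\rho_2$ is then slower than $\rho_1$. ∎

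Table 1 illustrates the gap.

| | $\alpha=0$ | $\alpha=1/4$ | $\alpha=1$ |
|---|---|---|---|
| Counterfactual means | $n^{-1/11}$ | $n^{-1/9}$ | $n^{-1/6}$ |
| Causal contrast | $n^{-1/14}$ | $n^{-1/10}$ | $n^{-1/6}$ |

*Table 1: Separation rates for $d=20$, $\beta=1$, $\gamma=\infty$ and $n_0\asymp n_1\asymp n$.*

**Corollary 3.3** (*Transported Average Effect*). Let $n_0\asymp n_1\asymp n$, and suppose that (1) holds with $r=2$. For large $n$, every estimator of $\int\tau_1f_0\,d\nu$ has worst-case root mean squared error
$$\gtrsim n^{-3/(2+(2-\alpha/\beta)D)}$$
under Assumptions 2.1–2.2. This is polynomially larger than the second-order rate $n^{-2/(2+D)}$.

*Proof.* Take $\gamma=\infty$. Subtracting the trial's inverse-probability-weighted estimate of its average effect gives an estimate of the constant $b$. The additional error is $O(n^{-1/2})=o(\rho_3)$. If the original error were a sufficiently small multiple of $\rho_3$, thresholding the difference would contradict Theorem 3.1(a). ∎

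### 3.2 Testing with a Witness Function

Like the kernel test, our tests use a witness function that estimates where the studies disagree.

Given $\rho\in(0,1]$, let $\mathcal V$ consist of the functions that are polynomials of degree at most $K_{\mathcal V}=\lceil\gamma\rceil$ on each dyadic cube of side $2^{-J_{\mathcal V}}$, where $J_{\mathcal V}=\lceil\gamma^{-1}\log_2(1/\rho)\rceil$. For $\gamma=\infty$, set $K_{\mathcal V}=J_{\mathcal V}=0$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$. Then $\dim\mathcal V\lesssim\rho^{-d/\gamma}$, and $\|b-\Pi_{\mathcal V}b\|\lesssim\rho$ for $b\in\mathcal H^\gamma$.

**Definition 3.1** (*Witness*). A statistic $\hat\theta\in\mathcal V$ is a *$\rho$-witness* if, under every law in the model, there is a nonrandom function $G\asymp1$ such that for all $\varphi\in\mathcal V$,
$$\big|E\langle\hat\theta,\varphi\rangle-\langle Gb,\varphi\rangle\big|\lesssim\rho\|\varphi\|,\qquad \operatorname{Var}\langle\hat\theta,\varphi\rangle\lesssim\rho^{r}\|\varphi\|^2 .$$

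The weight $G$ need not be known. This freedom lets us avoid inverting any estimated score.

**Lemma 3.1.** Let $\hat\theta,\hat\theta'$ be independent copies of a $\rho$-witness. For suitable constants $C_1,C_2$, the test that rejects when $\langle\hat\theta,\hat\theta'\rangle>C_1\rho^2$ meets both error requirements of Definition 2.1 at separation $C_2\rho$.

We obtain the two copies from equal, disjoint parts of the data.

### 3.3 Constructing the Witness

Regard the data as three groups: the trial, the observational treated, and the observational controls.

| $j$ | Study | $\Omega_j$ | $Z_j$ | $g_j$ | $m_j$ |
|---|---|---|---|---|---|
| 0 | RCT | $1$ | $-Y\frac{A-p}{p(1-p)}$ | $f_0$ | $-\tau_0$ |
| 1 | Observational | $A$ | $AY$ | $f_1e$ | $\mu_{11}$ |
| 2 | Observational | $1-A$ | $-(1-A)Y$ | $f_1(1-e)$ | $-\mu_{01}$ |

Let $q_j=g_jm_j$. Then $E[\Omega_jf(X)]=\langle g_j,f\rangle$ and $E[Z_jf(X)]=\langle q_j,f\rangle$ for any $f\in L^2(\nu)$. Since $b=m_0+m_1+m_2$, clearing denominators gives the cubic identity
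$$g_0g_1g_2\,b=q_0g_1g_2+g_0q_1g_2+g_0g_1q_2 .\tag{2}$$

Let $\Pi_i$ be the orthogonal projection onto functions that are polynomials of degree at most $K$ on each dyadic cube of side $2^{-i}$. Unless stated otherwise, $K=\lceil\alpha\rceil+\lceil\beta\rceil+K_{\mathcal V}$. Put $\Delta_0=\Pi_0$ and $\Delta_i=\Pi_i-\Pi_{i-1}$.

**Multiresolution witness.** Suppose that $\beta\le\alpha+1$ and $D>r$. If $\alpha=0$, use $K=0$ in this construction. Set
$$J=\Big\lceil\frac{\log_2(1/\rho)}{\alpha+\beta}\Big\rceil,\qquad \vartheta=\max\Big\{\omega,\ \frac12+\frac1D\Big\}\le1 .$$

If $\alpha>0$, fix $t\in(0,1)$ such that
$$(2\alpha+\beta)\frac{\vartheta+t}{1+t}>\alpha+\beta .\tag{3}$$
Such a $t$ exists provided $\vartheta>\beta/(2\alpha+\beta)$. That inequality follows from $\vartheta>1/2$ when $\alpha\ge\beta/2$, and from $\vartheta\ge\omega$ when $0<\alpha<\beta/2$. If $\alpha=0$, take $t=1/2$.

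For $\mathbf i=(i_0,i_1,i_2)$, write $\operatorname{med}\mathbf i$ for the median entry. Define
$$I=\big\{\mathbf i\in\{0,\dots,J\}^3:\ \min\mathbf i\le\vartheta J+t\,(J-\operatorname{med}\mathbf i)\big\},$$
$$T(F_0,F_1,F_2)=\sum_{\mathbf i\in I}\Delta_{i_0}F_0\cdot\Delta_{i_1}F_1\cdot\Delta_{i_2}F_2 .$$

Let $\hat g_j$ and $\hat q_j$ be the elements of the range of $\Pi_J$ whose inner products with any $f$ in that range are the sample means of $\Omega_jf(X)$ and $Z_jf(X)$. Use disjoint halves of the available observational data for $j=1$ and $j=2$. Following (2), set
$$\hat\theta=\Pi_{\mathcal V}\big[T(\hat q_0,\hat g_1,\hat g_2)+T(\hat g_0,\hat q_1,\hat g_2)+T(\hat g_0,\hat g_1,\hat q_2)\big].\tag{4}$$

**Proposition 3.1.** If $\beta\le\alpha+1$ and $D>r$, then (4) is a $\rho$-witness for $\rho=\rho_1\vee\rho_2\vee\rho_3$, provided $\rho$ is below a constant.

**Interpolation witness.** This construction applies for all $\alpha$ and $\beta$. Let $J=\lceil d^{-1}\log_2n_1\rceil$. On each cube $Q$ of side $2^{-J}$ and positive mass, let $\mathbf p(x)\in\mathbb R^k$ list a basis of the polynomials of degree at most $K$, orthonormal under $\nu(\cdot\mid Q)$.

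For $j=1,2$, take the first $k$ observational patients in $Q$ with $\Omega_j=1$. Let $M_j$ be the matrix with rows $\mathbf p(X)^\top$, and let $\mathbf z_j$ list their values of $Z_j$. A trial patient with $X\in Q$ receives the signal
$$\Psi=(\det M_1)^2(\det M_2)^2\big\{Z_0+\Omega_0\,\mathbf p(X)^\top(M_1^{-1}\mathbf z_1+M_2^{-1}\mathbf z_2)\big\}.\tag{5}$$
Here $(\det M)M^{-1}$ denotes the adjugate, and $\Psi=0$ if either arm has fewer than $k$ patients in $Q$. Define $\hat\theta\in\mathcal V$ by letting $\langle\hat\theta,\varphi\rangle$ be the trial sample mean of $\varphi(X)\Psi$.

**Proposition 3.2.** For all $\alpha\ge0$ and $\beta>0$, this statistic is a $\rho$-witness for $\rho=\rho_1\vee n_1^{-1/D}$, provided $\rho$ is below a constant.

*Remark 3.1.* Both constructions use the trial's outcome regressions only through $\tau_0$. The upper bounds for the contrast therefore allow an arbitrary measurable baseline in the RCT.

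## 4 RELATED WORK

**Falsification with experimental data**: The hypothesis we study is that of Hussain et al. (2023), whose test adapts Muandet et al. (2020). De Bartolomeis et al. (2024) allow a tolerance for bias. Fawkes et al. (2025) show that a trial cannot confirm pointwise bias bounds without smoothness. Cui and Yang (2026) use a trial to assess an observational CATE estimate. A recent preprint on Neyman-orthogonal kernel tests for equal regression functions (arXiv:2612.25940) obtains root-$n$ separation in a fixed kernel discrepancy, under conditions on the nuisance fits. Our results include the regimes in which no test can make nuisance error negligible.

**Minimax theory with rough nuisance functions**: The rate $\rho_1$ and the random-sign argument behind it are classical (Ingster and Suslina, 2003). The rate $\rho_2$ is a two-sample testing analogue of the second-order rates of Robins et al. (2009) for average effects and Kennedy et al. (2024) for the CATE. Liu and Neykov (2026) study global CATE risk, and Hou and Li (2026) study the role of design smoothness. Gao and Han (2020) analyze CATE estimation by matching, without propensity smoothness.

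Robins et al. (2017) attain the second-order rate under an additional smoothness condition on a propensity-weighted covariate density. That density is only $\alpha$-smooth here, so Corollary 3.3 does not conflict with their result. To our knowledge, the rate $\rho_3$ and the separation between contrasts and means are new.

**Techniques**: Truncated multiresolution expansions of cubic functionals come from Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Our analysis also uses a cancellation among the three terms of (2), through a commutator estimate of a standard kind. The determinant weights in (5) are those of volume-rescaled sampling (Dereziński et al., 2022). The lower bound builds on the correlated perturbations of Robins et al. (2009), and places covariates on the flat parts of bumps as in Kennedy et al. (2024). Its new element is a second, coarser scale that cancels all information in isolated pairs.

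## 5 DISCUSSION & LIMITATIONS

Theorem 3.1 identifies three resources for falsification: trial patients, close pairs across the studies, and close triples. Once $n_1\gtrsim n_0^{D/r}$, only the first matters, and tolerating baseline differences costs nothing in rate. Below that threshold it can cost a polynomial factor.

Some cases remain open. When $\beta>\alpha+1$ and $n_1\ll n_0^{D/r}$, our upper and lower bounds do not match. We do not treat $\gamma<d/4$. The lower bound is a worst case over known reference measures, and we have not proved it for Lebesgue measure specifically.

Our critical values use the smoothness indices and the model constants. We have not optimized them or evaluated the tests empirically. Finally, a rejection does not say whether internal or external validity has failed.

## References

- Cui, B. and Yang, Y. (2026). Assessing estimate of CATE from observational data via an RCT study. arXiv:2605.20710.
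- De Bartolomeis, P., Abad, J., Donhauser, K. and Yang, F. (2024). Detecting critical treatment effect bias in small subgroups. *UAI*.
- Dereziński, M., Warmuth, M. and Hsu, D. (2022). Unbiased estimators for random design regression. *JMLR*.
- Fawkes, J., O'Riordan, M., Vlontzos, A., Corcoll, O. and Gilligan-Lee, C. (2025). The hardness of validating observational studies with experimental data. *AISTATS*.
- Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*.
- Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Hussain, Z., Shih, M.-C., Oberst, M., Demirel, I. and Sontag, D. (2023). Falsification of internal and external validity in observational studies via conditional moment restrictions. *AISTATS*.
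- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*.
- Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*.
- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Muandet, K., Jitkrittum, W. and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*.
- *Neyman-orthogonal kernel tests for equality of regression functions with implications for causal inference* (2026). arXiv:2612.25940.
- Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*.
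- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
- Tchetgen, E., Li, L., Robins, J. and van der Vaart, A. (2008). Minimax estimation of the integral of a power of a density. *Statistics & Probability Letters*.

# APPENDIX

## A Proofs

Cubes of mass zero are ignored, and pointwise bounds hold $\nu$-almost everywhere. On any other dyadic cube, $\nu(\cdot\mid Q)$ has density at most $\Gamma^2$ with respect to the uniform law. By the Remez inequality, polynomials of bounded degree then satisfy $\sup_Q|P|\lesssim\|P\|_{L^2(\nu(\cdot\mid Q))}$. Consequently,
$$\|\Pi_if\|_\infty\lesssim\|f\|_\infty,\qquad \sum_l\phi_l(x)^2\lesssim2^{di}\tag{6}$$
for every orthonormal system $(\phi_l)$ in the range of $\Pi_i$.

An $s$-smooth function $f$ has a level-$i$ *Taylor approximant* $\tilde f$. This is a polynomial of degree less than $s$ on each cube of side $2^{-i}$, with $\|f-\tilde f\|_\infty\lesssim2^{-is}$. For $s=0$, take $\tilde f=0$. For $s\le K+1$, (6) gives
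$$\|f-\Pi_if\|_\infty+\|\Delta_if\|_\infty\lesssim2^{-is}.\tag{7}$$

### A.1 Proof of Lemma 3.1

Let $\theta$ and $\Sigma$ be the mean and covariance of $\hat\theta$. The statistic has mean $\|\theta\|^2$ and variance
$$2\langle\theta,\Sigma\theta\rangle+\operatorname{tr}\Sigma^2\lesssim\rho^r\|\theta\|^2+\rho^{2r-d/\gamma}\le\rho^2\|\theta\|^2+\rho^4 .$$

Under the null, $\|\theta\|\lesssim\rho$, and Chebyshev's inequality gives $C_1$. Under the alternative,
$$\langle\Pi_{\mathcal V}(Gb),b\rangle=\langle Gb,\Pi_{\mathcal V}b\rangle\ge c\|b\|^2-C\rho\|b\| .$$
Hence $\|\theta\|\ge c\|b\|-C'\rho$, and Chebyshev's inequality gives $C_2$. ∎

### A.2 Proof of Proposition 3.1

Since $D>r$ and $\gamma\ge d/4$, we have $\alpha+\beta<d/r\le\gamma$. Thus $J\ge J_{\mathcal V}$.

Call the triples in $\{0,\dots,J\}^3\setminus I$ *omitted*. All entries of an omitted triple exceed $\vartheta J>J/2$. If $\alpha=0$, then $\vartheta=1$ and no triple is omitted. Below, $\{j,k,l\}=\{0,1,2\}$.

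**Step 1: A commutator bound.** Let $c^j_i=\Pi_i(g_jm_j)-m_j\Pi_ig_j$. We claim that
$$\|c_i^j\|_\infty\lesssim2^{-i\beta}.\tag{8}$$

Drop the index $j$, and split $g=\tilde g+(g-\tilde g)$ at level $i$. The contribution of $\tilde g$ is $(\Pi_i-\mathrm{Id})\{\tilde g(m-\tilde m)\}$, which is $O(2^{-i\beta})$.

The contribution of $g-\tilde g$ is unchanged when a constant is subtracted from $m$ on each cube. It is therefore $O(2^{-i\alpha}2^{-i\min(\beta,1)})$. This proves (8), and it is the only step in the bias and variance bounds that uses $\beta\le\alpha+1$.

**Step 2: The mean.** Put $c^j_{-1}=0$, so that $\Delta_iq_j=m_j\Delta_ig_j+c^j_i-c^j_{i-1}$. By independence, the bracket in (4) has expectation
$$Gb+\sum_jc^j_J\,\Pi_Jg_k\,\Pi_Jg_l-\sum_j\ \sum_{\mathbf i\text{ omitted}}(c^j_{i_j}-c^j_{i_j-1})\,\Delta_{i_k}g_k\,\Delta_{i_l}g_l,\tag{9}$$
where $G=T(g_0,g_1,g_2)$.

If $\alpha=0$, then $G$ is a product of local averages, so $G\asymp1$. If $\alpha>0$, then (7) gives $G=g_0g_1g_2+O(2^{-\alpha J})$. Again $G\asymp1$ for small $\rho$.

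Consider the second term of (9). For $\alpha=0$, it is $O(\rho)$ by (8). For $\alpha>0$, replace $\Pi_Jg_k\,\Pi_Jg_l$ by the level-$J$ Taylor approximant $P$ of $g_kg_l$. This changes the term by $O(2^{-J(\alpha+\beta)})$ pointwise. For $\varphi\in\mathcal V$, both $\varphi P$ and $\tilde m_j\varphi P$ lie in the range of $\Pi_J$. Therefore
$$\langle c^j_J,\varphi P\rangle=\langle g_j-\Pi_Jg_j,\ (m_j-\tilde m_j)\varphi P\rangle=O\big(2^{-J(\alpha+\beta)}\|\varphi\|\big).$$

The last term of (9) is present only for $\alpha>0$. Each summand is $O(2^{-\beta i_j-\alpha i_k-\alpha i_l})$. Write $i$ for the median index and $\ell(i)=\vartheta J+t(J-i)$. The smallest index exceeds $\ell(i)$, which forces
$$i>i_*:=\frac{\vartheta+t}{1+t}J .$$
Summing geometric series in the largest and smallest indices bounds the term by a constant times
$$\sum_{i_*<i\le J}\Big(2^{-\{2\alpha i+\beta\ell(i)\}}+2^{-\{(\alpha+\beta)i+\alpha\ell(i)\}}\Big).$$

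Both expressions in braces are affine in $i$. At $i=J$, both are at least $(\alpha+\beta)J$, because $\vartheta\ge1-\alpha/\beta$. At $i=i_*$, both equal $(2\alpha+\beta)i_*$. By (3), this is at least $(\alpha+\beta+\epsilon)J$ for a fixed $\epsilon>0$. Both are thus at least $(\alpha+\beta)J+\epsilon(J-i)$ throughout the range, and the sum is $O(\rho)$. This proves the required bound on the mean.

**Step 3: The variance.** Each of the three terms of $\langle\hat\theta,\varphi\rangle$ has the form
$$\langle\varphi,T(F_0+\xi_0,F_1+\xi_1,F_2+\xi_2)\rangle .$$
The $F_j$ are bounded and $\min(\alpha,\beta)$-smooth. The $\xi_j$ are independent and centered. Their covariance operators have norm $\lesssim1/n_0$ for $j=0$, and $\lesssim1/n_1$ otherwise.

Expand by trilinearity. Each resulting term is a multilinear form in some of the $\xi_j$. Its second moment is at most the product of their covariance norms times the squared Hilbert–Schmidt norm of the form. That squared norm is additive over the orthogonal ranges of the $\Delta_i$.

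*Three noise factors.* For a fixed $\mathbf i$, apply Bessel's inequality in the slot with the largest index, and (6) in the other two. This gives the bound $C2^{d(\operatorname{med}\mathbf i+\min\mathbf i)}\|\varphi\|^2$. Since $t<1$, the total is
$$\lesssim\sum_{i\le J}(J-i+1)\,2^{d(i+\ell(i))}\|\varphi\|^2\lesssim2^{d(1+\vartheta)J}\|\varphi\|^2 .$$

*Two noise factors.* Fix their indices $i,i'$. The set $I$ is closed under decreasing any coordinate. The sum over the remaining index is therefore a projection $\Pi_{i''}F_j$, which is bounded. Bessel's inequality and (6) give the total
$$\lesssim\sum_{i,i'\le J}2^{d\min(i,i')}\|\varphi\|^2\lesssim2^{dJ}\|\varphi\|^2 .$$

*One noise factor.* The squared norm is
$$\sum_{i\le J}\big\|\Delta_i\{\varphi(\Pi_JF_k\,\Pi_JF_l-R_i)\}\big\|^2,$$
where $R_i$ collects the omitted triples. If $\alpha=0$, then $R_i=0$. Otherwise (7) gives $\|R_i\|_\infty\lesssim2^{-\min(\alpha,\beta)J}$. In both cases the sum is $\lesssim\|\varphi\|^2$.

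Since $2^{dJ}\asymp\rho^{-D}$ and $n_1\ge n_0$, we obtain
$$\operatorname{Var}\langle\hat\theta,\varphi\rangle\lesssim\Big(\frac1{n_0}+\frac{\rho^{-D}}{n_0n_1}+\frac{\rho^{-(1+\vartheta)D}}{n_0n_1^2}\Big)\|\varphi\|^2 .\tag{10}$$

The first two terms in parentheses are at most $\rho^r$, because $\rho\ge\rho_1\vee\rho_2$. If $\vartheta=\omega$, so is the third, because $\rho\ge\rho_3$. Otherwise,
$$\rho^{-\vartheta D}=\rho^{-(2+D)/2}\le\rho_2^{-(r+D)/2}\le n_1,$$
and the third term is at most the second. ∎

### A.3 Proof of Proposition 3.2

The signal $\Psi$ is bounded, since it is a polynomial in bounded quantities. An observational patient belongs to a given arm and a given cube $Q$ with probability $\asymp1/n_1$. Hence both arms have at least $k$ patients in $Q$ with probability bounded below.

Condition on the cube and arm of every observational patient. The selected patients of group $j$ are then i.i.d., with covariate law proportional to $g_j\nu$ on $Q$, and the two groups are independent. Under this law, $\Sigma_j=E[\mathbf p\mathbf p^\top]$ has eigenvalues $\asymp1$.

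For i.i.d. pairs of vectors $(\mathbf a_i,\mathbf b_i)$ in $\mathbb R^k$, expanding both determinants gives Andréief's identity
$$E\big[\det(\mathbf a_1,\dots,\mathbf a_k)\det(\mathbf b_1,\dots,\mathbf b_k)\big]=k!\det E[\mathbf a_1\mathbf b_1^\top].$$
Together with Cramer's rule, it yields
$$E(\det M_j)^2=k!\det\Sigma_j,\qquad E\big[(\det M_j)^2M_j^{-1}\mathbf z_j\big]=k!\det\Sigma_j\cdot\Sigma_j^{-1}E[\mathbf p\,m_j].$$

Let $P_j$ be the level-$J$ piecewise polynomial projection in $L^2(g_j\nu)$. It follows that, for some $W\asymp1$ that is constant on each cube,
$$E\langle\hat\theta,\varphi\rangle=\langle Wg_0b,\varphi\rangle+\sum_{j=1}^2\int W\varphi\,\frac{g_0}{g_j}\,(P_jm_j-m_j)\,g_j\,d\nu .$$

We have $J\ge J_{\mathcal V}$, because $\rho^{-d/\gamma}\le\rho^{-r}\le n_1$. By orthogonality, subtracting the Taylor approximant of $g_0/g_j$ from that ratio leaves each integral unchanged. The analogue of (7) holds for $P_j$. Each integral is therefore $O(2^{-J(\alpha+\beta)}\|\varphi\|)=O(\rho\|\varphi\|)$.

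Given the observational data, the variance is $\lesssim\|\varphi\|^2/n_0$. The conditional mean is a sum over cubes. The term for $Q$ depends only on the patients in $Q$, and it is $O(\int_Q|\varphi|\,d\nu)$. Resampling one patient changes at most two terms. By the Efron–Stein inequality, the variance of the conditional mean is
$$\lesssim n_1\sum_Q\nu(Q)\Big(\int_Q|\varphi|\,d\nu\Big)^2\lesssim\frac{\|\varphi\|^2}{n_1}.$$
The total variance is thus $\lesssim\|\varphi\|^2/n_0\le\rho^r\|\varphi\|^2$. ∎

### A.4 Proof of the Upper Bounds in Theorem 3.1

Since $\|b\|\le4$, we may assume that $\rho$ is below any fixed constant. For the contrast, (c) follows from Lemma 3.1 and Proposition 3.2. If $D\le r$, then $n_1^{-1/D}\le\rho_1$, so (c) gives the upper bound in (b). If $D>r$, use Proposition 3.1.

For the means, fix an arm $a$. Use $\Omega_0=1\{A=a\}$ and $Z_0=-\Omega_0Y$ in the trial. Use $\Omega_1=1\{A=a\}$ and $Z_1=\Omega_1Y$ in the observational study. Then $m_0+m_1=\mu_{a1}-\mu_{a0}$.

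In (5), omit group 2. In (4), set $\hat g_2=g_2=1$ and $\hat q_2=m_2=0$. The proofs are unchanged, except that no term has three noise factors. The last term of (10) disappears, so $\rho=\rho_1\vee\rho_2$ suffices. Test each arm at level $0.025$, which only changes $C_1$ and $C_2$. ∎

### A.5 Proof of the Lower Bounds in Theorem 3.1

Let $\rho=\rho_k$ be the largest rate in the bound being proved. We treat $k\in\{2,3\}$ first, and $k=1$ at the end.

**Step 1: Three scales.** Put $w=\rho^{1/\gamma}$ and $h=\rho^{1/(\alpha+\beta)}$. Put $h'=h^\omega$ if $k=3$, and $h'=h$ if $k=2$.

The inequality $\rho_k\ge\rho_{k-1}$ gives $n_1h'^d\le1$. In particular, $\omega>0$ when $k=3$. The inequalities $\rho\ge\rho_1$ and $d/\gamma\le r$ give $n_1w^d\ge1$. Thus $h\le h'\le w$. Decrease these lengths by bounded factors so that they are powers of two with $h\le h'/4\le w/16$.

The *core* of a dyadic cube is the subcube corresponding to $[1/4,1/2]^d$. Partition $[0,1]^d$ into *regions* of side $w$. Partition the core of each region into *blocks* of side $h'$, and the core of each block into *cells* of side $h$.

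In each cell, keep the two subcubes corresponding to $[1/4,3/8]^d$ and $[5/8,3/4]^d$. Let $\nu$ be uniform on the union of these subcubes. Its density there is $2^{7d-1}$. Every dyadic cube divides its mass equally among its children of positive mass, so $\nu(Q)\ge|Q|$ whenever $\nu(Q)>0$. Assumption 2.1 therefore holds.

In each cell, let $z(x)\in[-1,1]$ be a rescaled copy of a fixed smooth function. It is supported inside the cell and equals $+1$ and $-1$ on the two subcubes. For a small constant $c>0$, set
$$\lambda=ch^\alpha,\qquad B=c^2h^\beta,\qquad R=\begin{cases}B/\lambda,&k=3,\\0,&k=2.\end{cases}$$
Then $R\lesssim ch'^\beta$ and $\lambda B\asymp c^3\rho$.

**Step 2: The priors.** Let $\pi$ put masses $\frac14,\frac12,\frac14$ on $-1,0,1$. Let $p_1(x)=2x$ and $p_2(x)=4x^2-2$. Under $\pi$,
$$E[x^ip_j(x)]=1\{i=j\}\qquad(i=0,1,2;\ j=1,2).$$

Each region carries a number $\sigma$. Under the null, $\sigma=0$ everywhere. Under the alternative, these numbers are independent and uniform on $\{\pm1/20\}$. Given them, the blocks are generated independently as follows.

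Draw $u,v$ independently from $\pi$. Given $u,v$, draw independent signs $\eta,\eta'$ with
$$E[\eta\mid u,v]=8\sigma p_1(v),\qquad E[\eta'\mid u,v]=8\sigma\big(1-\tfrac{\lambda^2}2\big)p_1(u)+4\lambda^4\sigma^2p_2(u).$$

Given these block variables, the cells of the block are independent. In each cell, draw a uniform sign $\delta$ and an independent $\varepsilon\sim\pi$. Then draw $\zeta\in\{-1,0,1\}$ with conditional moments
$$E[\zeta\mid\cdot]=\tfrac18\eta\delta-\sigma p_1(\varepsilon),\qquad E[\zeta^2\mid\cdot]=\tfrac12+\tfrac18\eta'+\sigma^2p_2(\varepsilon).$$
These are valid distributions for $|\sigma|\le1/20$.

Write $U=Ru$ and $V=Rv$. Take $Y\in\{\pm1\}$, and on the support of $\nu$ set
$$f_1=1,\qquad f_0=1+\lambda\zeta z,\qquad e=\tfrac12(1+\lambda\delta z),$$
$$\mu_{a1}=V+(2a-1)(U+B\varepsilon z),\qquad \mu_{a0}=(2a-1)(U+B\varepsilon z+\lambda B\sigma).$$

To extend these functions to $[0,1]^d$, multiply $U$ and $V$ by a rescaled smooth bump that is supported in their block and equals one on its core. Multiply $\lambda B\sigma$ by the corresponding bump for its region. When $\gamma=\infty$, there is one region and we leave this term constant.

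For small $c$, Assumption 2.2 holds and $b\in\mathcal H^\gamma$. On the support, $b=-2\lambda B\sigma$. Hence $\|b\|=0$ under the null, and $\|b\|\asymp c^3\rho$ under the alternative.

The term $V$ is a baseline difference between the studies. It vanishes when $k=2$, so in that case the construction also applies to the means.

**Step 3: The likelihood of a block.** Condition on the *labels*, by which we mean the cell and treatment of every patient. Since $z$ has $\nu$-mean zero in each cell, the law of the labels does not depend on the parameters.

Given the labels, the pairs $(z,y)=(z(X),(2A-1)Y)\in\{\pm1\}^2$ are sufficient. Write $\kappa=2A-1$. Relative to the uniform law, the density of one pair is
$$\begin{aligned}&(1+\lambda\kappa\delta z)\{1+y(U+\kappa V+B\varepsilon z)\}&&\text{(observational)},\\&(1+\lambda\zeta z)\{1+y(U+B\varepsilon z+\lambda B\sigma)\}&&\text{(trial)}.\end{aligned}\tag{11}$$
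For a block with $N$ patients, let $\mathcal L_\sigma$ be the prior expectation of the product of these factors, given $\sigma$. For small $c$, we have $\mathcal L_0\ge4^{-N}$.

Call the block *informative* if $N\ge k$ and some trial patient shares a cell with another patient.

**Lemma A.1.** If a block is not informative, then $\mathcal L_\sigma=\mathcal L_0$.

*Proof.* Suppose first that every trial patient is alone in a cell. Given the block variables, $E\zeta=E\varepsilon=0$ and $E[\zeta\varepsilon]=-\sigma$. Each trial factor therefore averages to $1+yU$. The other cells involve only $(u,v,\delta,\varepsilon)$, whose joint law does not depend on $\sigma$. This proves the claim in this case.

It remains to treat $k=3$ and $N=2$, with both patients in one cell and at least one in the trial. Using $\lambda R=B$, write each factor in (11) as $1+zF+yH+yzM$. For an observational patient,
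$$F=\lambda\kappa\delta,\qquad H=U+\kappa V+\lambda B\kappa\delta\varepsilon,\qquad M=B\{\varepsilon+\delta(\kappa u+v)\}.$$
For a trial patient,
$$F_0=\lambda\zeta,\qquad H_0=U+\lambda B(\sigma+\zeta\varepsilon),\qquad M_0=B\{\varepsilon+\zeta(u+\lambda^2\sigma)\}.$$

The prior is invariant under changing the signs of $(\delta,\varepsilon,\zeta)$ together. This negates the $F$'s and $M$'s and fixes the $H$'s. So every term with exactly one $F$ or $M$ has mean zero. Also, $EH=EH_0=0$.

The construction gives
$$E[\zeta\varepsilon\mid u,v]=-\sigma,\qquad E[\zeta\delta\mid u,v,\varepsilon]=\sigma p_1(v),$$
$$E[\zeta^2\mid u,v,\varepsilon]=\tfrac12+\sigma\big(1-\tfrac{\lambda^2}2\big)p_1(u)+\tfrac12\lambda^4\sigma^2p_2(u)+\sigma^2p_2(\varepsilon).$$

In particular, $E[\zeta M\mid u]=B(-\sigma+\sigma)=0$. This is the cancellation produced by the baseline difference. For one trial patient and one observational patient, we obtain
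$$EF_0F=EF_0M=EM_0F=0,\qquad EM_0M=\tfrac12B^2,\qquad EH_0H=\tfrac12R^2 .$$

For two trial patients, we obtain
$$\begin{aligned}
EF_0^2&=\tfrac12\lambda^2,\\
EF_0M_0&=\lambda B\big\{-\sigma+\sigma(1-\tfrac{\lambda^2}2)+\tfrac12\lambda^2\sigma\big\}=0,\\
EH_0^2&=\tfrac12R^2+\lambda^2B^2\big\{\sigma^2-2\sigma^2+(\tfrac14+\sigma^2)\big\}=\tfrac12R^2+\tfrac14\lambda^2B^2,\\
EM_0^2&=B^2\big\{\tfrac12-2\lambda^2\sigma^2+(\tfrac14+\tfrac12\lambda^4\sigma^2)+2\lambda^2\sigma^2(1-\tfrac{\lambda^2}2)+\tfrac12\lambda^4\sigma^2\big\}=\tfrac34B^2 .
\end{aligned}$$
None of these moments depends on $\sigma$. ∎

The perturbations $\lambda$, $B$ and $R$ can be much larger than the bias. The next lemma shows that the dependence on $\sigma$ nevertheless has the size of the bias.

**Lemma A.2.** The function $\mathcal L_\sigma$ is a polynomial in $\sigma$. For $N\ge1$, its coefficient of $\sigma^j$ has modulus at most $C^N(\lambda B)^j$, where $C$ is an absolute constant.

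*Proof.* All prior probabilities are polynomials in $\sigma$, so expectations extend formally to complex $\sigma$. By Cauchy's estimate, it suffices to show that $|\mathcal L_\sigma|\le C^N$ for $|\sigma|\le1/(\lambda B)$.

The product of the factors (11) expands into at most $8^N$ terms of the form
$$\pm U^iV^j(\lambda B\sigma)^{j'}\prod_{\text{occupied cells}}(\lambda\delta)^{l_1}(\lambda\zeta)^{l_2}(B\varepsilon)^{l_3},$$
with exponents $l_1,l_2,l_3$ depending on the cell. Average one cell's factor given the block variables.

- If $l_2=0$, the result is a constant of modulus at most one.
- If $l_2$ is odd, substitute $E[\zeta\mid\cdot]$. The term containing $\eta$ vanishes unless $l_1\ge1$, so its coefficient is at most $\lambda^2$. The term containing $\sigma$ vanishes unless $l_3\ge1$, so its modulus is at most $\lambda B|\sigma|\le1$.
- If $l_2\ge2$ is even, substitute $E[\zeta^2\mid\cdot]$. The coefficient of $\eta'$ is at most $\lambda^2$. The term containing $\sigma^2$ vanishes unless $l_3\ge2$, so its modulus is at most $(\lambda B|\sigma|)^2\le1$.

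Each cell thus contributes $x+x'\lambda^2\eta+x''\lambda^2\eta'$, with $|x|+|x'|+|x''|\le4$. The product over cells is a linear combination of $1$, $\lambda^2\eta$, $\lambda^2\eta'$ and $\lambda^4\eta\eta'$. Its coefficients have total modulus at most $4^N$.

Finally, $(v,\eta)$ and $(u,\eta')$ are independent. Since $\lambda R\le B$,
$$|E[V^j\lambda^2\eta]|\le8\lambda^2R|\sigma|\le8,$$
$$|E[U^i\lambda^2\eta']|\le8\lambda^2R|\sigma|+4\lambda^6R^2|\sigma|^2\le12 .$$
Hence $|\mathcal L_\sigma|\le96\cdot32^N$. ∎

**Step 4: The distance between the mixtures.** Put $\varrho=\lambda B$. By Lemma A.2 and the bound $\mathcal L_0\ge4^{-N}$, we can write
$$\mathcal L_{\pm1/20}/\mathcal L_0=1\pm O_1+O_2,\qquad |O_1|\le C^N\varrho,\quad |O_2|\le C^N\varrho^2,$$
with a new absolute constant $C\ge1$. Both $O_1$ and $O_2$ have mean zero under $\mathcal L_0$. By Lemma A.1, both vanish unless the block is informative.

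For each region, let $W$ be the sum of $C^{2N}$ over its informative blocks. Let $\mathsf s,\mathsf s'$ be independent uniform signs. Given the labels, the second moment of the region's likelihood ratio under the null mixture is
$$E_{\mathsf s,\mathsf s'}\prod_{\rm blocks}\big\{1+\mathsf s\mathsf s'E_0O_1^2+(\mathsf s+\mathsf s')E_0O_1O_2+E_0O_2^2\big\}.$$

Each factor is nonnegative, so we may apply $1+x\le e^x$. The part of the exponent that depends on the signs is centered and bounded by $3\varrho^2W$. The rest is at most $\varrho^4W\le\varrho^4W^2$. By Hoeffding's lemma, the second moment is at most $\exp(6\varrho^4W^2)$. Regions are conditionally independent, so
$$1+\chi^2(\text{alternative mixture}\,\|\,\text{null mixture}\mid\text{labels})\le\exp\Big(6\varrho^4\sum_{\rm regions}W^2\Big).\tag{12}$$

It remains to average over the labels. An informative block contains a *tuple* of $k$ distinct patients: a trial patient, another patient in the same cell, and, if $k=3$, a third patient anywhere in the block. The expected number of tuples in a given block is $\lesssim N_*h'^d$, where
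$$N_*=n_0\,(n_1h^d)\,(n_1h'^d)^{k-2}\asymp\rho^{-r}.$$
Tuples in different blocks are disjoint. The expected number of pairs of tuples in two given distinct blocks is therefore $\lesssim(N_*h'^d)^2$.

Given the labels of one or two such tuples, the number of other patients in their blocks is binomial with mean $\lesssim n_1h'^d\lesssim1$. Its exponential moment of any fixed order is bounded. Each region contains at most $(w/h')^d$ blocks, so
$$EW^2\lesssim N_*w^d+(N_*w^d)^2 .$$
Summing over the $w^{-d}$ regions and using $r\le4$ gives
$$E\sum_{\rm regions}W^2\lesssim\rho^{-r}+\rho^{-2r+d/\gamma}\lesssim\rho^{-4}.$$

These constants do not depend on $c$, so the exponent in (12) has mean $O(c^{12})$. For small $c$, Markov's inequality shows that the conditional $\chi^2$ divergence is at most $0.1$ with probability at least $0.9$. The total variation distance between the mixtures is then less than $1/2$. A test with both errors at most $0.05$ would require a distance of at least $0.9$. This proves the bounds for $k\in\{2,3\}$.

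**Step 5: The case $k=1$.** Let $\nu$ be Lebesgue measure, and use regions of side $w\asymp\rho^{1/\gamma}$. Set $f_0=f_1=1$, $e=1/2$, $\mu_{a1}=0$ and
$$\mu_{a0}=(2a-1)c\rho\sigma\Phi .$$
Here $\sigma$ is as in Step 2, and $\Phi$ is the region's bump, with $\Phi\equiv1$ if $\gamma=\infty$. Under the alternative, the bias and both differences of means have norm $\asymp c\rho$.

Condition on all covariates and treatments. Treat each trial patient as an informative block with likelihood ratio $1+yc\rho\sigma\Phi(X)$. Then (12) holds with $\varrho=c\rho$ and with $W$ equal to the number of trial patients in the region. Since $n_0=\rho^{-r}$,
$$E\sum_{\rm regions}W^2\le n_0+n_0^2w^d\lesssim\rho^{-4}.$$
The conclusion follows as in Step 4. ∎
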